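# Agnostic Learning of Convex Sets Beyond the Gaussian: A Score Regularity Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Gaussian inputs, convex sets in $\mathbb R^n$ can be learned agnostically in time $n^{\tilde O(\sqrt n/\varepsilon^2)}$. We prove the same bound under every unknown log-concave distribution of bounded condition number. It also holds for non-log-concave distributions whose score stays regular along the heat flow. The main step is a reverse isoperimetric theorem. If a density has $\beta$-Lipschitz score, then convex sets have surface area at most $\sqrt\beta\,(n^{1/4}+2)$, and intersections of $m$ halfspaces at most $\sqrt\beta\,(\sqrt{2\log m}+2)$. This extends the Gaussian theorems of Ball and Nazarov. We also prove dimension-free noise sensitivity bounds for polynomial threshold functions, which recover the Gaussian learning exponent for each fixed degree up to logarithms. Finally, learning convex sets requires $e^{\Omega(\sqrt n)}$ examples under each well-conditioned log-concave distribution. At fixed small error, the complexity is therefore $e^{\tilde\Theta(\sqrt n)}$ throughout this class.

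## 1 Introduction

In agnostic learning the labels are arbitrary, and the learner must nearly match the best classifier in a given class. Efficient algorithms rely on assumptions about the inputs, and the most complete theory assumes that they are Gaussian. Klivans, O'Donnell and Servedio [2] showed that polynomial regression [1] then learns every class of small Gaussian surface area. Combined with the surface area bounds of Ball, Nazarov and Kane [3–5], this covers convex sets, intersections of halfspaces and polynomial threshold functions (PTFs). The case of convex sets is notable because this class has infinite VC dimension and is still learnable in subexponential time.

It is natural to ask whether these results need Gaussian inputs. The first test case is the class of *well-conditioned* densities $e^{-V}$ with $\alpha I\preceq\nabla^2V\preceq\beta I$. Even for $\beta=2\alpha$, to our knowledge no subexponential algorithm for convex sets was known, with or without label noise. A change of measure does not help, since such a density can be at Kullback–Leibler divergence of order $n$ from every Gaussian.

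Diffusion models provide another way to compare a density with the Gaussian. Bounds on the Jacobian of the score along the noising process make the probability flow a bi-Lipschitz transport between the two [17–19]. This transport is unknown to the learner, and it preserves neither convexity nor polynomial degree. We therefore use the two score bounds directly. The upper bound on the Jacobian makes noise-stable functions close to polynomials, as was recently shown for strongly log-concave measures [12–14]. We show that the lower bound makes geometric concepts noise-stable.

**Contribution:** We extend the surface area theorems of Ball and Nazarov to all densities with Lipschitz score and finite moments, and we prove a dimension-free counterpart for PTFs. This yields agnostic learners for all three classes under unknown non-Gaussian marginals. For convex sets we prove a lower bound that matches the dependence on $n$ up to a logarithm in the exponent.

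**Organization:** Section 2 gives the setting, the related literature and a summary. Section 3 states the geometric and approximation results, and Section 4 the learning results. All proofs are in the appendices.

## 2 Motivation, Setting and Contributions

A learner receives independent pairs $(X,\ell)\in\mathbb R^n\times\{\pm1\}$ with $n\ge2$. The law $\mu$ of $X$ is unknown. The learner *agnostically learns* a class $\mathcal C$ if it outputs $h$ with
$$\mathbb P(h(X)\ne\ell)\le\inf_{f\in\mathcal C}\mathbb P(f(X)\neq\ell)+\varepsilon .$$
Sets are identified with their $\pm1$-valued indicators.

We use the following guarantee [1, Theorem 5], in its usual $L^1$ form. Suppose that every $f\in\mathcal C$ is within $\varepsilon$ in $L^1(\mu)$ of a polynomial of degree $D$. Then $L^1$ polynomial regression has excess error $O(\varepsilon)$ with probability $1-\zeta$, using $\mathrm{poly}(n^D,1/\varepsilon,\log(1/\zeta))$ examples and time.

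### 2.1 The Noising Process

Let $\mu$ have density $p=e^{-V}$. Put $Y_s=X+\sqrt s\,Z$, where $Z$ is an independent standard Gaussian. Write $p_s$ for the density of $Y_s$ and $\mu_{s,y}$ for the law of $X$ given $Y_s=y$. Differentiating the Gaussian kernel gives
$$\nabla^2\log p_s(y)=s^{-2}\,\mathrm{Cov}(\mu_{s,y})-s^{-1}I. \tag{1}$$

Let $X'$ be a conditionally independent copy of $X$ given $Y_s$. The *noise sensitivity* of $f:\mathbb R^n\to\{\pm1\}$ is
$$\mathrm{NS}_s(f)=\mathbb P\big(f(X)\ne f(X')\big).$$

The *surface area* $\mathrm{Per}_\mu(A)$ is the infimum of $\liminf_j\mathbb E|\nabla g_j|$ over Lipschitz functions $g_j\to\mathbf 1_A$ in $L^1(\mu)$. It is lower semicontinuous under $L^1(\mu)$ convergence of sets.

### 2.2 Score Regularity

Throughout, $\mu$ has finite moments of all orders. We use two conditions. The first says that the score is Lipschitz:
$$V\in C^2(\mathbb R^n),\qquad -\beta I\preceq\nabla^2V\preceq\beta I. \tag{S}$$
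The second is a one-sided bound along the flow. There are $v>0$, $K\ge1$ and a continuous $b:(0,\infty)\to[0,\infty)$ such that
$$\nabla^2\log p_s\preceq\Big(b(s)-\frac1{v+s}\Big)I\quad\text{for all }s>0,\qquad\int_0^\infty b(s)\,ds\le\log K. \tag{F}$$
We call $\kappa:=K(1+\beta v)$ the *condition number*. A well-conditioned density has $\kappa=1+\beta/\alpha$ by Lemma 4.

**Notation.** We write $|\cdot|$ for the Euclidean norm of vectors and tensors, and $\|\cdot\|$ for the $L^2$ norm under the measure at hand. The space of polynomials of degree at most $D$ is $\mathcal P_D$. We set $\mathrm{sign}\,0=1$. A density $e^{-V}$ is $a$-strongly log-concave if $\nabla^2V\succeq aI$. The letters $c,C$ denote positive absolute constants.

### 2.3 Related Literature

**Surface Area.** For the standard Gaussian, Ball [3] bounded the surface area of convex sets by $4n^{1/4}$. Nazarov [4] showed that this order is attained. His bound $\sqrt{2\log m}+2$ for intersections of $m$ halfspaces appears in [2]. Kane [5] proved the bound $O(k)$ for PTFs of degree $k$, using the rotation invariance of a pair of Gaussian vectors. Livshyts [16] treated rotation-invariant log-concave measures and gave a bound of order $n^2$ for general isotropic log-concave measures.

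**Agnostic Learning.** Pesenti, Slot and Wiedmer [6] showed that Gaussian surface area $\Gamma$ gives degree $O(\Gamma^2\varepsilon^{-2}\log(1/\varepsilon))$. Results for broad non-Gaussian families [7–9] assume that the concept depends on few directions. Their degree grows at least polynomially with the number of directions, and they give no subexponential bound for general convex sets. Diakonikolas, Kane and Ma [10] learn functions of halfspaces under all log-concave marginals, with a weaker error guarantee.

**Polynomial Approximation.** Klartag and Putterman [11] proved that a Rayleigh quotient is monotone along the heat flow of a log-concave measure. Gaussian-rate polynomial approximation under strong log-concavity was announced by Bizeul and Klartag and is proved in [12]. See also [14, Appendix H] and the localization approach to low-degree learning in [13]. An application to adversarially robust classifiers is given in [15].

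To apply these results to a Boolean concept, one needs a bound on its boundary. A union bound over facets gives only a degree polynomial in $m$, and nothing for general convex sets. We supply the boundary bounds.

### 2.4 Our Contributions

- **Reverse isoperimetry.** Theorem 1 proves the bounds of Ball and Nazarov under (S) alone, without symmetry or log-concavity.
- **Polynomial thresholds.** Theorem 2 gives two dimension-free noise sensitivity bounds under (S).
- **Agnostic learning.** Under (S) and (F), Corollary 5 gives running time $n^{O(D)}$ with $D$ as in Table 1.
- **Lower bounds.** Theorem 6 shows that the exponent $\sqrt n$ is needed for every well-conditioned marginal, and that smoothness cannot be dropped.

| Class | Degree for the Gaussian [6] | Degree under (S) and (F) |
|---|---|---|
| Convex sets | $\sqrt n/\varepsilon^2$ | $\kappa\sqrt n/\varepsilon^2$ |
| Convex sets depending on $r$ directions | $\sqrt r/\varepsilon^2$ | $\kappa\sqrt r/\varepsilon^2$ |
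| Intersections of $m$ halfspaces | $\log(2m)/\varepsilon^2$ | $\kappa\log(2m)/\varepsilon^2$ |
| PTFs of degree $k$ | $k^2/\varepsilon^2$ | $\kappa\,\Lambda_k(\varepsilon)$, see (2) |

*Table 1: Degrees sufficient for agnostic learning, up to a factor $O(\log(1/\varepsilon))$.*

## 3 Main Results

The proofs of this section are in Appendix A. We say that a set *depends on $r$ directions* if membership is determined by an orthogonal projection of rank $r$. Every set depends on $n$ directions.

**Theorem 1.** *Assume (S).*

*I. Every intersection $A$ of $m$ halfspaces satisfies $\mathrm{Per}_\mu(A)\le\sqrt\beta\,(\sqrt{2\log m}+2)$.*

*II. Every convex set $A$ depending on $r$ directions satisfies $\mathrm{Per}_\mu(A)\le\sqrt\beta\,(r^{1/4}+2)$.*

The proof follows Nazarov's method of integrating along outward normals. In the Gaussian case, the density decays along a normal at a rate given by the distance of the facet from the origin. In general the rate is the normal component of the score, which varies along a facet and can change sign. We control it through the total flux of the score across the boundary.

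Polynomial thresholds need a different argument, since the rotations used in [5] do not preserve $\mu\otimes\mu$. For a sufficiently large $C$, define
$$\Lambda_k(\varepsilon)=\min\Big\{\varepsilon^{-2}\big(C\log(1/\varepsilon)\big)^{2k},\ (k/\varepsilon)^{C\log(2k)}\Big\}. \tag{2}$$

**Theorem 2.** *Assume (S). Let $P\ne0$ be a polynomial of degree at most $k$, where $k\ge1$.*

*I. For all $0<q<1$ and $\delta>0$,*
$$\mu\big\{x:\mathrm{dist}(x,\{P=0\})\le\delta\big\}\le\Big(\frac{25}{1-q}\Big)^k\big(2\sqrt\beta\,\delta\big)^q .$$

*II. For every $0<\varepsilon<1/2$ there is $s$ with $1\le(\beta s)^{-1}\le\Lambda_k(\varepsilon)$ and $\mathrm{NS}_s(\mathrm{sign}\,P)\le\varepsilon$.*

The first term of (2) has the Gaussian exponent in $\varepsilon$, and the second is quasi-polynomial in $k$. The proofs use ratios of successive derivatives and degree reduction under restrictions. For Gaussian measure, these devices appear in the work of Kane and of Kelley and Meka [21].

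Condition (F) turns noise stability into polynomial approximation.

**Theorem 3.** *Assume (S) and (F), and let $f:\mathbb R^n\to\{\pm1\}$ be measurable. For all $s>0$ and $D\ge0$,*
$$\inf_{Q\in\mathcal P_D}\mathbb E|f-Q|\le2\,\mathrm{NS}_s(f)+(1+s/v)^{-(D+1)/(2K)}. \tag{3}$$
*In particular, for $0<\varepsilon<1/2$ the left side is at most $3\varepsilon$ in each of the following cases.*

*I. $\mathrm{NS}_s(f)\le\varepsilon$ for some $s\le1/\beta$, and $D\ge2\kappa(\beta s)^{-1}\log(1/\varepsilon)$.*

*II. $f$ indicates a set of surface area at most $\Gamma\sqrt\beta$ with $\Gamma\ge1$, and $D\ge2\pi\kappa\Gamma^2\varepsilon^{-2}\log(1/\varepsilon)$.*

For strongly log-concave measures, the line of argument behind (3) is that of [11–14]. We carry the additional term $b$ through it and combine it with the $L^1$ smoothing step of [6]. We include the full proof.

The next lemma lists marginals to which these results apply.

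**Lemma 4.** *Conditions (S) and (F) hold in the following cases.*

- **(A1)** *$\alpha I\preceq\nabla^2V\preceq\beta I$ with $\alpha>0$. Here $v=1/\alpha$ and $K=1$.*
- **(A2)** *$V=V_0+U$ satisfies (S), with $\nabla^2V_0\succeq\alpha I\succ0$ and $|\nabla U|\le L$. Here $v=1/\alpha$ and $\log K=4L/\sqrt\alpha+L^2/\alpha$.*
- **(A3)** *$\mu=\nu*\mathcal N(0,vI)$, and all posteriors of $\nu$ satisfy $\mathrm{Cov}(\nu_{t,y})\preceq R^2I$. Here $\beta=\max\{1/v,R^2/v^2\}$ and $\log K=R^2/v$.*

These score estimates are known. See Brigati and Pedrotti [20] for (A2), and Mikulincer and Shenfeld [18] and Iske and Schönlieb [19] for Gaussian convolutions of compactly supported measures.

Class (A3) contains every $\nu$ supported in a ball of radius $R$. It also contains the Ising models $\nu\propto e^{\langle x,Jx\rangle/2+\langle h,x\rangle}$ on $\{\pm1\}^n$ with $0\preceq J\preceq(1-R^{-2})I$. Their posteriors differ only in $h$, and their covariance is at most $R^2I$ for every $h$ [25].

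## 4 Connection to Agnostic Learning

**Corollary 5.** *Let the unknown marginal satisfy (S) and (F) with condition number at most $\kappa$, and let $0<\varepsilon<1/2$. With any fixed confidence, polynomial regression agnostically learns*

- *convex sets in time $n^{O(\kappa\sqrt n\,\varepsilon^{-2}\log(1/\varepsilon))}$, where $\sqrt n$ can be replaced by $\sqrt r$ for sets depending on $r$ unknown directions;*
- *intersections of $m$ halfspaces in time $n^{O(\kappa\log(2m)\,\varepsilon^{-2}\log(1/\varepsilon))}$;*
- *PTFs of degree $k$ in time $n^{O(\kappa\Lambda_k(\varepsilon)\log(1/\varepsilon))}$.*

This follows from Theorems 1–3 and the regression guarantee, after dividing $\varepsilon$ by a constant and enlarging $C$ in (2). The algorithm needs only an upper bound on $\kappa$. It estimates neither the density nor the score.

The Gaussian belongs to the class, so known statistical query lower bounds apply when $n$ is large. They give exponent $\Omega(\varepsilon^{-2})$ for one halfspace [23] and $\tilde\Omega(\log m)$ for intersections [24]. For convex sets we prove an unconditional lower bound for each individual marginal.

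**Theorem 6.** *There are $c,C>0$ with the following property. Suppose that an algorithm, which may know $\mu$, learns every convex set from $N$ noiseless examples with expected error at most $c$.*

*I. If $\mu$ satisfies (A1) and $\alpha n/\beta\ge C$, then $N\ge\exp(c\sqrt{\alpha n/\beta})$.*

*II. For $n\ge C$ and $1\le B\le n$, there is $\mu$ satisfying (A1) with $\alpha=1$ and $\beta=1+B$ for which $N\ge\exp(c\sqrt{Bn})$.*

The proof is in Appendix B and uses Nazarov's random polytopes [4, 16]. The Gaussian case of Part I is in [2].

Fix the condition number and a small error. By Corollary 5 and Part I, the sample and time complexity of learning convex sets is then $e^{\tilde\Theta(\sqrt n)}$ under every well-conditioned marginal. Part II with $B=n$ shows that strong log-concavity alone allows no subexponential learner.

## 5 Conclusion

A Lipschitz score suffices for the Gaussian surface area bounds on convex sets and polyhedra. Together with a one-sided score bound along the heat flow, it gives the Gaussian learning exponents up to a factor of the condition number.

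Two quantitative gaps remain. For convex sets under (A1), the worst-case exponent lies between $\sqrt{\kappa n}$ and $\kappa\sqrt n\log n$ when $\kappa\le n$. For PTFs, our dependence on the degree is quasi-polynomial, whereas it is quadratic for the Gaussian. We do not know whether Kane's surface area bound $O(k\sqrt\beta)$ holds under (S).

## Appendix A. Proofs of Section 3

Appendix C collects the auxiliary results, including the properties of the operator $\nabla^*w=\langle\nabla V,w\rangle-\mathrm{div}\,w$.

### A.1 Proof of Theorem 1

By rescaling, assume $\beta=1$. Convex sets with empty interior are null sets, so we may ignore them.

First let $A$ be a polyhedron with at most $m$ facets. For $x$ in the relative interior of a facet, let $e(x)$ be the outer unit normal and put $z(x)=\langle\nabla V(x),e(x)\rangle$. Let $\sigma$ be $p$ times the surface measure on $\partial A$, and put $S=\sigma(\partial A)$. Taylor's formula gives
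$$\exp(-tz-t^2/2)\le\frac{p(x+te(x))}{p(x)}\le\exp(-tz+t^2/2),\qquad t\in\mathbb R. \tag{4}$$

*Step 1: Integration along normals.* The normal lines through a single facet $\Phi$ are disjoint. Integrating the lower bound in (4) over them gives
$$\int_\Phi \exp(z^2/2)\,d\sigma\le(2\pi)^{-1/2}. \tag{5}$$
In particular $S<\infty$, and $\exp|z|$ is $\sigma$-integrable.

The outward half-lines from all facets together are also disjoint, because $x$ is the point of $A$ nearest to $x+te(x)$ for $t>0$. Hence
$$\int\psi(z)\,d\sigma\le1,\qquad\psi(z):=\int_0^\infty \exp(-tz-t^2/2)\,dt.$$

For $z\ge0$, the standard Mills ratio bound gives $\psi(z)\ge1/(1+z)$. For $z<0$, the inequality $\exp(t|z|)\ge1+t|z|$ gives $\psi(z)\ge1+|z|$. With $z_\pm=\max\{\pm z,0\}$, we conclude that
$$\int\frac{d\sigma}{1+z_+}\le1,\qquad\int z_-\,d\sigma\le1. \tag{6}$$

*Step 2: $\mathrm{Per}_\mu(A)\le S$.* Take $g_j=\min\{1,j\,\mathrm{dist}(\cdot,A^c)\}$. Its gradient has norm at most $j$. It vanishes almost everywhere outside the inward normal segments of length $1/j$ that start on the facets. By (4), (5) and dominated convergence,
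$$\mathbb E|\nabla g_j|\le\int \exp\Big(\frac{|z|}{j}+\frac1{2j^2}\Big)d\sigma\longrightarrow S.$$

*Step 3: Part I.* Let $u=\sqrt{2\log m}$. By (6), $\sigma\{z\le u\}\le1+u$. By (5), $\sigma\{z>u\}\le m\exp(-u^2/2)=1$. Thus $S\le u+2$.

*Step 4: Part II for polyhedra.* Suppose that all normals lie in the range of an orthogonal projection $\Pi$ of rank $r$. Put $w=\Pi\nabla V$, so that $z=\langle w,e\rangle$.

We have $|\nabla w|^2=|\Pi\nabla^2V|^2\le r$. Lemma 7 applied to constant fields gives $\mathbb E|w|^2\le r$. Applied to $w$, it then gives $\|\nabla^*w\|^2\le2r$ and $\mathbb E\nabla^*w=0$.

Since $\mathrm{div}(pw)=-p\nabla^*w$, the divergence theorem yields
$$\int z\,d\sigma=-\mathbb E\big[(\mathbf 1_A-\tfrac12)\nabla^*w\big]\le\tfrac12\sqrt{2r}\le\sqrt r .$$
For unbounded $A$ this follows with a smooth cutoff, because $w,\nabla^*w\in L^1(\mu)$ and $z\in L^1(\sigma)$.

Now use $z_+=z+z_-$, the Cauchy–Schwarz inequality and (6):
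$$S^2\le\int\frac{d\sigma}{1+z_+}\int(1+z_+)\,d\sigma\le S+\sqrt r+1 .$$
This implies $S\le r^{1/4}+2$.

*Step 5: General convex sets.* The boundary of a convex set is null. If the set depends on $r$ directions, its closure is a decreasing limit of polyhedra with normals in the corresponding subspace. Lower semicontinuity finishes the proof. ∎

### A.2 Proof of Theorem 2

Again assume $\beta=1$.

**Part I.** For $\eta>0$, consider the vector-valued polynomial
$$F_0=(P,\eta,\eta x_1,\dots,\eta x_1^k)$$
and its derivative tensors $F_j=\nabla^jF_0$. Then $|F_j|\ge\eta$ for $0\le j\le k$, and $F_{k+1}=0$. All functions differentiated below are therefore smooth, and they and their gradients have polynomial growth.

For $0\le j\le k$, define
$$\rho_j=\frac{|F_{j+1}|}{|F_j|},\qquad\lambda_j=\Big(1+\sum_{i=j}^k\rho_i^2\Big)^{1/2}.$$
Note that $\lambda_k=1$. Since $|\nabla\log|F_i||\le\rho_i$, we have $|\nabla\log\rho_i|\le\rho_i+\rho_{i+1}\le2\lambda_j$ for $j\le i<k$. It follows that
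$$|\nabla\log\lambda_j|\le2\lambda_j. \tag{7}$$
Equivalently, $1/\lambda_j$ is $2$-Lipschitz. We will show that
$$\mathbb E\lambda_j^q\le\frac{25}{1-q}\,\mathbb E\lambda_{j+1}^q,\qquad 0\le j<k. \tag{8}$$

*Step 1: A pointwise inequality.* Fix $j<k$ and regard $F_j$ as a vector. Write
$$\lambda=\lambda_{j+1},\qquad U=\frac{\nabla F_j}{|\nabla F_j|},\qquad G=\frac{\lambda F_j}{|\nabla F_j|}.$$
Then $|U|=1$, $|\nabla U|\le\rho_{j+1}\le\lambda$ and $|G|=\lambda/\rho_j$. Moreover,
$$\nabla G=\lambda U+G\otimes\xi,\qquad\xi=\nabla\log\frac{\lambda}{|F_{j+1}|},\qquad|\xi|\le3\lambda .$$

For $\tau>0$, let $\Theta=G/(|G|^2+\tau^2)^{1/2}$. The Jacobian of the map $G\mapsto\Theta$ is symmetric. Its smallest eigenvalue is
$$\omega=\frac{\tau^2}{(|G|^2+\tau^2)^{3/2}},$$
with eigenvector $G$. Since $\omega|G|\le1$, we obtain
$$\langle\nabla\Theta,U\rangle\ge\lambda\omega-\omega|G||\xi|\ge\lambda(\omega-3). \tag{9}$$

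*Step 2: Integration by parts.* Put $W=\lambda^{q/2-1}U$. By (7) and $\lambda\ge1$,
$$|W|=\lambda^{q/2-1}\le\lambda^{q/2},\qquad|\nabla W|\le3\lambda^{q/2},\qquad|\nabla\lambda^{q/2}|\le\lambda^{q/2+1}.$$
Lemma 7, applied to each row of $W$, gives $\|\nabla^*W\|^2\le10\,\mathbb E\lambda^q$. Since $|\Theta|\le1$,
$$\mathbb E\,\lambda^{q-1}\langle\nabla\Theta,U\rangle=\mathbb E\langle\lambda^{q/2}\Theta,\nabla^*W\rangle-\mathbb E\langle\Theta\otimes\nabla\lambda^{q/2},W\rangle\le(\sqrt{10}+1)\,\mathbb E\lambda^q .$$
Together with (9), this shows that $\mathbb E[\lambda^q\omega]\le8\,\mathbb E\lambda^q$.

*Step 3: The recursion.* On $\{|G|\le\tau\}$ we have $\omega\ge1/(3\tau)$. Under the probability measure proportional to $\lambda^q\mu$, this event therefore has probability at most $24\tau$, for every $\tau>0$. Integrating the tail, the mean of $|G|^{-q}$ under that measure is at most $24/(1-q)$. Finally,
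$$\lambda_j^q=\lambda^q(1+|G|^{-2})^{q/2}\le\lambda^q(1+|G|^{-q}).$$
This proves (8). Hence $\mathbb E\lambda_0^q\le(25/(1-q))^k$ for every $\eta>0$.

*Step 4: The limit $\eta\to0$.* Let $P(x_0)=0$, and let $j\ge1$ be the first index with $\nabla^jP(x_0)\ne0$. Then $\lambda_0(x_0)\ge\rho_{j-1}(x_0)\to\infty$ as $\eta\to0$. Since $1/\lambda_0$ is $2$-Lipschitz,
$$\liminf_{\eta\to0}\lambda_0(x)\ge\frac1{2\delta}\qquad\text{whenever }|x-x_0|\le\delta.$$
Fatou's lemma gives Part I.

**Part II, first term of (2).** Let $f=\mathrm{sign}\,P$, and let $\mathcal T$ be the $\delta$-neighbourhood of $\{P=0\}$. The function
$$g=f\cdot\min\{1,\mathrm{dist}(\cdot,\{P=0\})/\delta\}$$
is Lipschitz. Almost everywhere it satisfies $|f-g|\le\mathbf 1_{\mathcal T}$ and $|\nabla g|\le\delta^{-1}\mathbf 1_{\mathcal T}$. For $s=\delta^2\le1/2$, Lemma 8 gives
$$2\,\mathrm{NS}_s(f)=\mathbb E|f(X)-f(X')|\le(2+\sqrt\pi)\,\mu(\mathcal T)\le4\mu(\mathcal T).$$

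Choose $L=2+\log(1/\varepsilon)$, $q=1-1/L$ and
$$2\delta=\Big(\frac{\varepsilon}{2(25L)^k}\Big)^{1/q}.$$
Part I gives $\mathrm{NS}_s(f)\le\varepsilon$. Here $1/q=1+1/(L-1)$, and both $\varepsilon^{-1/(L-1)}$ and $(25L)^{1/(L-1)}$ are bounded by absolute constants. Thus $1/s\le\varepsilon^{-2}(C\log(1/\varepsilon))^{2k}$.

**Part II, second term of (2).** We halve the degree repeatedly by observing $X$ with increasing precision. Let $C_0\ge1$ be the constant in fact (c) of Appendix C, and set
$$J=\lfloor\log_2k\rfloor+1,\qquad\eta=\frac{\varepsilon}{4J},\qquad\theta=\frac{\eta^6}{C_0^4k^5}.$$

*One round.* Let $X$ have a density whose potential has Hessian between $0$ and $BI$. Let $Q\in\mathcal P_j$ with $1\le j\le k$, and observe $Y=X+\sqrt t\,Z$ with $t=\theta/B$. We claim that there is $Q_Y\in\mathcal P_{\lfloor j/2\rfloor}$, depending measurably on $Y$, with
$$\mathbb P\big(\mathrm{sign}\,Q(X)\ne\mathrm{sign}\,Q_Y(X)\big)\le2\eta. \tag{10}$$

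The case $Q=0$ is trivial, so normalize $\|Q\|=1$. Put $l=\lfloor j/2\rfloor+1$. Choose $Q_Y\in\mathcal P_{l-1}$ such that
$$\mathbb E[\nabla^i(Q-Q_Y)(X)\mid Y]=0\qquad\text{for }0\le i<l.$$
These equations determine the coefficients successively, from the top degree down.

The posterior is $t^{-1}$-strongly log-concave. Apply its Poincaré inequality $l$ times, average over $Y$, and then apply (15) $l$ times. This gives
$$\mathbb E(Q-Q_Y)^2\le t^l\,\mathbb E|\nabla^lQ|^2\le(k\theta)^l\le(k\theta)^{j/2}.$$

Let $\tau=(\eta/(C_0k))^j$. By fact (c), $\mathbb P(|Q|\le\tau)\le\eta$. By Chebyshev's inequality,
$$\mathbb P(|Q-Q_Y|\ge\tau)\le(k\theta)^{j/2}\tau^{-2}=\eta^j\le\eta .$$
Outside these two events the signs agree, which proves (10).

*Iteration.* First observe $X\sim\mu$ with noise variance $t_0=1$. The posterior potential then has Hessian between $0$ and $B_1I$, where $B_1=2$.

For $i=1,\dots,J$, apply (10) to the current posterior and the current polynomial, using fresh noise of variance $t_i=\theta/B_i$. The next posterior potential has Hessian between $0$ and $B_{i+1}I$, where $B_{i+1}:=2B_i/\theta\ge B_i+1/t_i$.

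After $J$ rounds the polynomial is constant. Thus a function of the observations predicts $f(X)$ with error at most $2J\eta$.

The variances $t_i$ are deterministic. The precision-weighted mean of the observations is a sufficient statistic. It has the form $Y_s$, where
$$1\le\frac1s=\sum_{i=0}^J\frac1{t_i}\le B_{J+1}=2(2/\theta)^J\le(k/\varepsilon)^{C\log(2k)}.$$
A conditionally independent copy $X'$ is predicted with the same error. Hence $\mathrm{NS}_s(f)\le4J\eta=\varepsilon$. ∎

### A.3 Proof of Theorem 3

For $g\in L^2(\mu)$ orthogonal to $\mathcal P_D$, let $u_s(y)=\int g\,d\mu_{s,y}$ and $H(s)=\int u_s^2p_s$. We first show that
$$H(s)\le(1+s/v)^{-(D+1)/K}\|g\|^2. \tag{11}$$

A dense linear subspace intersects a closed subspace of finite codimension densely. We may therefore assume that $g\ne0$ is bounded and compactly supported. Gaussian convolution is injective, so $H>0$.

*Step 1: Regularity.* By (1) and (F), the posterior covariances are bounded, uniformly in $y$ and locally uniformly in $s$. A linear tilt of $\mu_{s,y}$ is another posterior at the same $s$. Hence its log-Laplace transform has bounded Hessian, and all its centered moments are bounded in the same uniform sense.

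The spatial derivatives of $u_s$ and $\nabla\log p_s$ are scaled posterior cumulants, up to the constant term in (1). They are therefore bounded. Each $p_s$ has all moments, and $p_s\le(s_1/s_0)^{n/2}p_{s_1}$ for $s_0\le s\le s_1$. This justifies the differentiations and integrations by parts below.

*Step 2: A differential inequality.* As in [11], put $\square=\frac12\Delta+\langle\nabla\log p_s,\nabla\rangle$. Both $p_s$ and $u_sp_s$ solve the heat equation. This gives $\partial_su_s=\square u_s$ and
$$\frac d{ds}\int\varphi_s\,p_s=\int(\partial_s-\square)\varphi_s\;p_s$$
for $\varphi_s=u_s^2$ and for $\varphi_s=|\nabla u_s|^2$.

With $E(s)=\int|\nabla u_s|^2p_s$, we get $H'=-E$ and
$$E'=-\int|\nabla^2u_s|^2p_s+2\int\langle\nabla^2\log p_s\,\nabla u_s,\nabla u_s\rangle p_s .$$
Apply (14) to the density $p_s$ and the field $\nabla u_s$. By (13) and Cauchy–Schwarz, $E^2\le H\int(\nabla^*\nabla u_s)^2p_s$. Therefore
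$$E'=-\int(\nabla^*\nabla u_s)^2p_s+\int\langle\nabla^2\log p_s\,\nabla u_s,\nabla u_s\rangle p_s\le-\frac{E^2}H+\Big(b-\frac1{v+s}\Big)E .$$

Thus $M(s)=(v+s)E(s)/H(s)$ satisfies $M'\le bM$. In particular, $M(t)\le KM(s)$ for $t\ge s$. Since $(\log H)'(t)=-M(t)/(v+t)$,
$$H(t)\ge H(s)\Big(\frac{v+s}{v+t}\Big)^{KM(s)},\qquad t\ge s. \tag{12}$$

*Step 3: Large times.* Let $\phi_t$ be the density of $\mathcal N(0,tI)$. For $t\ge1$, write $y=\sqrt t\,z$ and $\tau=t^{-1/2}$. Then $u_t(y)p_t(y)=\phi_t(y)a(\tau,z)$, where
$$a(\tau,z)=\int g(x)\exp\big(\tau\langle x,z\rangle-\tau^2|x|^2/2\big)\,d\mu(x).$$

The function $a(\cdot,z)$ is entire. It vanishes to order $D+1$ at zero, because $g\perp\mathcal P_D$. On the complex unit disc it is bounded by $e^{C_1(1+|z|)}$, where $C_1$ depends on $g$ and $\mu$. The Schwarz lemma gives $|a(\tau,z)|\le\tau^{D+1}e^{C_1(1+|z|)}$.

After enlarging $C_1$, Jensen's inequality gives $p_t(y)\ge\phi_t(y)e^{-C_1(1+|z|)}$. Hence
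$$H(t)\le t^{-(D+1)}\,\mathbb E\,e^{3C_1(1+|Z|)}.$$

Comparing this with (12) as $t\to\infty$ shows that $M(s)\ge(D+1)/K$ for every $s>0$. Now integrate $(\log H)'$ from $s_0$ to $s$, use $H(s_0)\le\|g\|^2$, and let $s_0\to0$. This proves (11).

*Step 4: Approximation.* Let $h(y)=\int f\,d\mu_{s,y}$ and
$$F(X)=\mathbb E[h(Y_s)\mid X]=\mathbb E[f(X')\mid X].$$
Then $\mathbb E|f-F|\le2\,\mathrm{NS}_s(f)$. Since $|h|\le1$, every $g\perp\mathcal P_D$ satisfies
$$\mathbb E[Fg]=\mathbb E[h(Y_s)u_s(Y_s)]\le H(s)^{1/2}.$$
By (11), the $L^2(\mu)$ distance from $F$ to $\mathcal P_D$ is at most $(1+s/v)^{-(D+1)/(2K)}$. This proves (3).

For $\beta s\le1$ we have $\log(1+s/v)\ge s/(s+v)\ge\beta s/(1+\beta v)$, which gives Part I. For Part II, take $s=\varepsilon^2/(\pi\beta\Gamma^2)$ and apply Lemma 8. ∎

### A.4 Proof of Lemma 4

Case (A1) is (A2) with $L=0$.

In (A2), put $a=\alpha+1/s$. The posterior is proportional to $e^{-U}$ times an $a$-strongly log-concave density. By fact (a), these two measures are within $L/a$ in $W_2$. Hence
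$$\mathrm{Cov}(\mu_{s,y})\preceq(a^{-1/2}+L/a)^2I.$$
Since $1/(as^2)-1/s=-1/(v+s)$, formula (1) gives (F) with $b(s)=s^{-2}(2La^{-3/2}+L^2a^{-2})$. Changing variables from $s$ to $a$ gives $\int b=4L/\sqrt\alpha+L^2/\alpha$.

In (A3), apply (1) to $\nu$ at time $v+s$. For $s\ge0$ this gives
$$-\frac1{v+s}I\preceq\nabla^2\log p_s\preceq\Big(\frac{R^2}{(v+s)^2}-\frac1{v+s}\Big)I,$$
and both conditions follow. ∎

## Appendix B. Proofs of Section 4

### B.1 Proof of Theorem 6

Let $\mu$ be $\alpha$-strongly log-concave. After a translation, assume that it is centered. Put
$$R^2=\mathbb E|X|^2,\qquad w^2=\mathrm{Var}|X|,\qquad T=\tfrac1{40}\min\{R/w,\ \alpha R^2\}.$$
We first show that if $T$ exceeds an absolute constant, then $N\le e^{T/8}$ examples leave a constant expected error.

*Step 1: A random target.* Let $\bar\Phi$ be the standard Gaussian tail function. Let $(g_i)$ be a Poisson process on $\mathbb R^n$ with intensity measure $\mathcal N(0,I)/\bar\Phi(\sqrt T)$. Say that $g$ *cuts* $x$ if $\langle g,x\rangle>\sqrt TR$. The target $A$ is the polyhedron of points cut by no $g_i$.

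*Step 2: A good event.* Let $X_1,\dots,X_N$ be the training points and $X$ the test point. We have $\mathbb E(|X|-R)^2=2R(R-\mathbb E|X|)\le2w^2$. By Chebyshev's inequality, $\big||X|-R\big|\le R/T$ with probability at least $3/4$.

The function $|X+X_i|$ is $\sqrt2$-Lipschitz in $(X,X_i)$ and has mean at most $\sqrt2R$. By fact (a),
$$\mathbb P\big(|X+X_i|>\sqrt3R\big)\le e^{-\alpha R^2/40}\le e^{-T}.$$
Thus, with probability at least $1/2$, we have both $\big||X|-R\big|\le R/T$ and $|X+X_i|^2\le3R^2$ for all $i$. Fix such points.

*Step 3: The test label is undetermined.* The vectors that cut $X$ have total intensity
$$\lambda=\frac{\bar\Phi(\sqrt TR/|X|)}{\bar\Phi(\sqrt T)}.$$
For large $T$ this lies in $[e^{-2},e^2]$, because $|(\log\bar\Phi)'(t)|\le t+1$ for $t\ge0$.

A vector that cuts both $X$ and $X_i$ satisfies $\langle g,X+X_i\rangle>2\sqrt TR$. The vectors that cut $X$ and some training point therefore have intensity
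$$\lambda'\le\frac{Ne^{-2T/3}}{\bar\Phi(\sqrt T)}\le C\sqrt T\,e^{-T/24}.$$

Reveal all $g_i$ that cut a training point. They determine the training labels. With probability $e^{-\lambda'}\ge1/2$, none of them cuts $X$. In that case $X\in A$ with conditional probability $e^{-(\lambda-\lambda')}$, which is bounded away from $0$ and $1$.

Every learner thus has constant expected error on average over $A$, and hence for some $A$.

*Part I.* The Poincaré inequality gives $w^2\le1/\alpha$. By Lemma 7,
$$n=\mathbb E\langle X,\nabla V(X)\rangle\le R\sqrt{\beta n}.$$
So $R^2\ge n/\beta$, and $T\ge\frac1{40}\sqrt{\alpha n/\beta}$.

*Part II.* Let $t_0=\sqrt n/2$. Choose $\chi\in C^2$ with $\chi=0$ on $[0,t_0]$, $0\le\chi''\le1$ everywhere, and $\chi''=1$ on $[t_0+B^{-1/2},\infty)$. Up to an additive constant, put
$$V(x)=|x|^2/2+B\chi(|x|).$$
Then $I\preceq\nabla^2V\preceq(1+B)I$.

The density of $|X|$ is proportional to $e^{-h}$, where $h(t)=t^2/2+B\chi(t)-(n-1)\log t$ is convex. For $n\ge4$ we have $h'\le-\sqrt n$ on $(0,t_0]$. The density increases there, so $\mathbb P(|X|\le t_0/2)\le1/2$ and $R^2\ge n/32$.

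The interval $\{|h'|\le\sqrt B/2\}$ lies to the right of $t_0$. It has length at most $2/\sqrt B$, since $h''\ge B$ beyond $t_0+B^{-1/2}$. Outside this interval the density decays at rate at least $\sqrt B/2$. Its maximum is therefore at least $\sqrt B/6$.

Fact (d) now gives $w\le6/\sqrt B$. Since $B\le n$, we obtain $T\ge c\sqrt{Bn}$. ∎

## Appendix C. Auxiliary Results

We use the following published facts. In (a) and (b), $\pi_0$ is an $a$-strongly log-concave probability measure.

- **(a)** The Poincaré inequality $\mathrm{Var}\,g\le a^{-1}\mathbb E|\nabla g|^2$ holds under $\pi_0$. An $L$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-at^2/(2L^2)}$. The Talagrand and log-Sobolev inequalities give $W_2(\pi_1,\pi_0)^2\le a^{-2}\int|\nabla U|^2d\pi_1$ for $\pi_1\propto e^{-U}\pi_0$. See [26].
- **(b)** For independent $X,X'\sim\pi_0$ and Lipschitz $g$, we have $\mathbb E|g(X)-g(X')|\le\sqrt{\pi/(2a)}\,\mathbb E|\nabla g|$. This is the Maurey–Pisier inequality combined with Caffarelli's contraction theorem [27].
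- **(c)** Under any log-concave probability measure, a nonzero $Q\in\mathcal P_j$ satisfies $\mathbb P(|Q|\le\tau\|Q\|)\le C_0j\tau^{1/j}$, where $C_0$ is absolute [22].
- **(d)** A log-concave density on $\mathbb R$ with variance $w^2$ is bounded by $1/w$ [28].

The identity in the next lemma is classical.

**Lemma 7.** *Assume (S). Let $g$ be a $C^1$ function and $w$ a $C^1$ vector field, with $g,\nabla g,w,\nabla w\in L^2(\mu)$. Then*
$$\mathbb E[g\,\nabla^*w]=\mathbb E\langle\nabla g,w\rangle, \tag{13}$$
$$\|\nabla^*w\|^2=\mathbb E\,\mathrm{tr}\big((\nabla w)^2\big)+\mathbb E\langle\nabla^2V\,w,w\rangle\le\|\nabla w\|^2+\beta\|w\|^2. \tag{14}$$
*Moreover, every $Q\in\mathcal P_k$ satisfies*
$$\|\nabla Q\|^2\le k\beta\,\|Q\|^2. \tag{15}$$

*Proof.* For smooth compactly supported $w$, (13) is integration by parts. Apply it twice, using
$$\partial_i\nabla^*w=\nabla^*\partial_iw+(\nabla^2V\,w)_i.$$
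This gives (14). Cutoff and mollification extend both formulas to general $w$, since (14) makes $\nabla^*$ continuous in the Sobolev norm.

We prove (15) by induction on $k$, the case $k=0$ being trivial. By (13), (14) and the induction hypothesis for each $\partial_iQ$,
$$\|\nabla Q\|^2\le\|Q\|\big(\|\nabla^2Q\|^2+\beta\|\nabla Q\|^2\big)^{1/2}\le\sqrt{k\beta}\,\|Q\|\,\|\nabla Q\|.\qquad∎$$

**Lemma 8.** *Assume (S) and let $s\le1/(2\beta)$. Every Lipschitz $g$ satisfies*
$$\mathbb E|g(X)-g(X')|\le\sqrt{\pi s}\,\mathbb E|\nabla g|.$$
*Consequently, $\mathrm{NS}_s(A)\le\sqrt{\pi s}\,\mathrm{Per}_\mu(A)$.*

*Proof.* The potential of $\mu_{s,y}$ has Hessian at least $(1/s-\beta)I\succeq(2s)^{-1}I$. Apply fact (b) conditionally on $Y_s$ and average. The second claim follows by letting $g\to\mathbf 1_A$ in $L^1(\mu)$. ∎

## References

[1] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.

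[2] A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.

[3] K. Ball. The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.*, 1993.

[4] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.

[5] D. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity*, 2011.

[6] L. Pesenti, L. Slot, M. Wiedmer. Agnostic learning in (almost) optimal time via Gaussian surface area. arXiv:2603.06027.

[7] D. Kane, A. Klivans, R. Meka. Learning halfspaces under log-concave densities: polynomial approximations and moment matching. *COLT*, 2013.

[8] G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, K. Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. *COLT*, 2024.

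[9] A. Klivans, K. Stavropoulos, A. Vasilyan. Sandwiching polynomials for geometric concepts with low intrinsic dimension. arXiv:2602.24178.

[10] I. Diakonikolas, D. Kane, M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.

[11] B. Klartag, E. Putterman. Spectral monotonicity under Gaussian convolution. arXiv:2107.09496.

[12] Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755.

[13] G. Chandrasekaran, J. Gaitonde, A. Moitra, A. Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109.

[14] Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425.

[15] J. Lange, C. Marcussen, A. Vasilyan. Geometrically constrained learning I: agnostically learning adversarially robust classifiers. arXiv:2611.27852.

[16] G. Livshyts. Maximal surface area of a convex set in $\mathbb R^n$ with respect to log concave rotation invariant measures. *Geometric Aspects of Functional Analysis*, 2014. Also: Some remarks about the maximal perimeter of convex sets with respect to probability measures. *Commun. Contemp. Math.*, 2021.

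[17] Y.-H. Kim, E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 2012.

[18] D. Mikulincer, Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. *Geometric Aspects of Functional Analysis*, 2023.

[19] M. Iske, C.-B. Schönlieb. Expressivity of bi-Lipschitz normalizing flows: a score-based diffusion perspective. arXiv:2605.06172.

[20] G. Brigati, F. Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. *Electron. Commun. Probab.*, 2025.

[21] D. Kane. A small PRG for polynomial threshold functions of Gaussians. *FOCS*, 2011. Also: Z. Kelley, R. Meka. Random restrictions and PRGs for PTFs in Gaussian space. *CCC*, 2022.

[22] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

[23] I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*, 2021.

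[24] D. Hsu, C. Sanford, R. Servedio, E. Vlatakis-Gkaragkounis. Near-optimal statistical query lower bounds for agnostically learning intersections of halfspaces with Gaussian marginals. *COLT*, 2022.

[25] R. Eldan, F. Koehler, O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields*, 2022.

[26] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[27] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986. Also: L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.

[28] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.
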